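# Limits of decentralized globalization in non-convex optimization via branching trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level distributed ALADIN solves non-convex problems using neighbor communication and a few global sums, but its guarantees require a good initial guess. This paper studies the cost of dropping that requirement. We consider problems on a known network of bounded degree, with bounded Hessians and a compact convex constraint set on each link, and we ask for a KKT residual of at most $\epsilon$ on every link. Messages and local computations are unrestricted. For every planar network we determine the optimal number of rounds, up to constant factors in the rounds and in $\epsilon$. It is the largest radius of a tree that branches at least every $1/\epsilon$ steps and uses each link at most twice. The lower bound also holds on non-planar networks, for randomized methods, and for instances with a unique, regular KKT point. If links may carry two coupling variables, $K$ bits of global sums reduce this bound by only $O(\epsilon^{-1}\log(K+1))$. In particular, long chains need $\Theta(1/\epsilon)$ rounds, large square grids need $\Theta(\epsilon^{-1}\log(1/\epsilon))$, and the worst planar networks with $N\ge 2/\epsilon$ agents need $\Theta(\epsilon^{-1}\log(\epsilon N))$.

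## I. Introduction

Decentralized optimization is attractive for power grids and other large infrastructures because the effort of one agent need not grow with the whole system. Near a regular minimizer this hope is well founded, since sensitivities decay exponentially with distance [1]. Far from a minimizer, much less is known.

Engelmann, Jiang, Houska and Faulwasser [2] identify two centralized parts of the ALADIN method [3]: the coordination QP and the globalization routine. They decentralize the former, using either ADMM or a conjugate gradient method with two global sums per iteration, and prove local convergence. They leave decentralized globalization to future work. We ask how far any such extension can go on a given network, and whether the global sums help.

Lower bounds for finding stationary points usually restrict how a method accesses the objectives [4], [5]. They do not cover agents that solve arbitrary subproblems and exchange arbitrary information about them. The closest work without this restriction is that of Balliu et al. [6] on local potential problems with finitely many labels. On graphs of bounded degree and unknown topology, they give a randomized algorithm with $O(\log^6N)$ rounds. The lower bounds they report for this setting are $\Omega(\log N)$ for deterministic and $\Omega(\log\log N)$ for randomized algorithms. These bounds concern the worst network, and they do not match.

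The present paper gives matching bounds for *each individual* planar network of bounded degree, assuming that its topology is known. They are expressed by a combinatorial quantity, the *branching radius* $\rho_G(\ell)$. We prove that the optimal number of rounds $T_G(\epsilon)$ satisfies
$$
\rho_G(\lfloor c/\epsilon\rfloor)-2\;\le\;T_G(\epsilon)\;\le\;c'\rho_G(\lceil c'/\epsilon\rceil)+c'
$$
for $0<\epsilon\le c$, where $c,c'>0$ depend only on the degree. The lower bound does not need planarity. The upper bound uses large messages and global minimization over clusters, so its purpose is to show that the lower bound cannot be improved.

We borrow several ideas. Thresholds that increase from stage to stage, and instances in which a decision propagates by force, both appear in [6]. Our notion of stability is that of Ekeland [7], and the clusters come from [8], [9]. The main new step is Lemma 5, which extracts a branching tree from any long cascade of corrections. It is related to the theorem of Benjamini and Schramm [10] that expanding graphs contain expanding trees. Here, however, the cascade has real-valued weights, and only a constant factor may be lost. Its proof uses a sparse-support argument in the spirit of [11].

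Section II states the problem. Sections III and IV prove the lower and the upper bound. Section V evaluates them on specific networks.

*Notation.* Norms are Euclidean or spectral. Unless stated otherwise, constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on the degree bound $\Delta$.

## II. Preliminaries & Problem Statement

### A. Problem class

Let $G=(\mathcal R,\mathcal E)$ be a connected simple graph with $N\ge2$ agents and degree at most $\Delta$. Its edges are called *links*. Each link $e$ carries at most $d$ coupling variables, and one of its ends $o(e)$ is its *owner*. Agent $i$ has the decision vector $x_i=(x_{i,e})_{e\ni i}$. We consider
$$
\min_x\ \sum_{i\in\mathcal R}f_i(x_i)\quad\text{s.t.}\quad x_{o(e),e}\in Y_e,\quad x_{i,e}=x_{j,e}\quad\forall\, e=\{i,j\}\in\mathcal E. \tag{1}
$$
In the terminology of [2], this problem is 2-assigned.

**Assumption 1 (Normalization).** Each $Y_e$ is non-empty, compact and convex, has diameter at most $1$, and is known to both ends of $e$. Each $f_i$ is known only to agent $i$. It is twice continuously differentiable near $\prod_{e\ni i}Y_e$, and $\|\nabla^2f_i\|\le1$ on this set.

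We exclude constraints that tie different links of one agent, because a chain of such equalities can force a value to be copied across the entire network.

Eliminating the copies gives an objective $F(y)$ on $\prod_eY_e$. Let $\Pi_e$ be the projection onto $Y_e$. A feasible $y$ is an *$\epsilon$-KKT point* if
$$
\|y_e-\Pi_e(y_e-\nabla_eF(y))\|\le\epsilon\qquad\forall\, e\in\mathcal E. \tag{2}
$$

### B. Communication model

All agents know $G$ and $\epsilon$, and they may share random bits. In one round, each agent performs any computation and sends any messages to its neighbors. At the end, each owner outputs $y_e$.

To model global communication, a coordinator that knows the whole instance and all random bits may broadcast $K$ bits before the first round. Since it can simulate the run, this covers global sums, step sizes and stopping flags whose results have $K$ bits in total.

Let $T_G(\epsilon,K)$ be the least number of rounds in which some algorithm achieves (2) with probability at least $2/3$ on every instance. We write $T_G(\epsilon)=T_G(\epsilon,0)$. None of our constants depends on $d$.

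### C. The branching radius

Two links are *adjacent* if they share an agent. This defines the line graph $\Lambda$, whose edges we call *arcs*. Its degree is at most $D-2$, where $D:=2\Delta$. Distances between links are measured in $\Lambda$.

**Definition 1 (Branching radius).** Let $\ell\ge1$ be an integer. An *$\ell$-tree* is a finite rooted tree whose vertices are mapped to links, such that

- a vertex and its parent are mapped to adjacent links; and
- every non-root vertex has, within $\ell$ steps, a proper ancestor that is the root or has at least two children.

Its *overlap* is the largest number of vertices mapped to one link. Its *radius* is the least distance from the image of the root to the image of a leaf. The *branching radius* $\rho_G(\ell)$ is the largest radius of an $\ell$-tree of overlap at most $2$.

Note that $\rho_G$ is non-decreasing.

**Lemma 1 (Properties of $\ell$-trees).** Consider an $\ell$-tree of overlap $\gamma$ and radius $r$.

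1. Every depth $t$ with $k\ell<t\le r$ contains at least $2^k$ vertices.
2. The tree carries a flow directed toward the root, with outflow at most $1$ at every vertex and net inflow at least $1/(2\ell)$ at every non-leaf.
3. Its image in $\Lambda$ carries an acyclic flow with outflow at most $\gamma$ at every link. The net inflow is at least $1/(2\ell)$ at every link of the image to which no leaf is mapped.

*Proof.* No leaf has depth less than $r$. Hence a non-root vertex of depth $t\le r-\ell$ has at least two descendants of depth $t+\ell$, which gives 1).

For 2), let $j(v)\in\{1,\dots,\ell\}$ be the number of steps from $v$ to the nearest ancestor of the kind required in Definition 1. Send $\frac12+\frac{j(v)}{2\ell}$ from $v$ to its parent. A non-root vertex with one child has net inflow $1/(2\ell)$. A vertex with several children receives at least $1+1/\ell$ and sends at most $1$. The root sends nothing.

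For 3), map this flow to $\Lambda$ and cancel directed cycles. ∎

## III. Lower Bound Analysis

Throughout this section, let
$$
0<\epsilon\le\frac1{400\Delta},\qquad \ell=\Big\lfloor\frac1{400\Delta\epsilon}\Big\rfloor. \tag{3}
$$

We turn a flow into an instance of (1). Take scalar variables $\xi_v\in[-\frac14,\frac14]$, at most two per link, and a set $V_0$ of *sources* among them. Let $\varphi_{vw}\ge0$ be an acyclic flow between variables on adjacent links. Suppose that all outflows are at most $2$, and that the net inflow is at least $1/(2\ell)$ outside $V_0$. Then the total flow incident to a variable is at most $4D$.

Choose signs $s_v\in\{\pm1\}$ that are constant on each connected component of the flow. A link without a variable receives an isolated source of sign $+1$. Define
$$
F(\xi)=-\frac1{16D}\Big(\sum_{v,w}\varphi_{vw}\,\xi_v\xi_w+2D\sum_{v\in V_0}s_v\xi_v\Big). \tag{4}
$$
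Each product is assigned to the agent common to its two links, and each linear term to the owner of its link. For each link $e$ we also add $\frac14\|x_{j,e}\|^2$ at the non-owner $j$ and subtract $\frac14\|x_{o(e),e}\|^2$ at the owner. This leaves $F$ unchanged. The products contribute at most $1/4$ to $\|\nabla^2f_i\|$, so Assumption 1 holds.

**Lemma 2 (Forced signs).** Every $\epsilon$-KKT point of (4) satisfies $s_v\xi_v\ge\frac14-\epsilon$ for all $v$. The only KKT point is $\xi=s/4$.

*Proof.* By symmetry, consider a component of sign $+1$. By (2), it suffices to show $-\partial_vF>\epsilon$ for each of its variables. At a source,
$$-\partial_vF\ge\frac{2D-D}{16D}>\epsilon.$$
For the other variables we use induction along the acyclic flow. All predecessors of $v$ are at least $\frac14-\epsilon$, and all successors are at least $-\frac14$. Hence
$$
-\partial_vF\ge\frac1{16D}\Big(\frac1{8\ell}-4D\epsilon\Big)\ge\Big(\frac{200}{128}-\frac14\Big)\epsilon>\epsilon .
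$$
If the residual is zero, these inequalities give $\xi_v=\frac14$. ∎

**Remark 1 (Regularity).** At this KKT point, every owner's copy lies on a bound with a positive multiplier, and the active constraints of (1) are linearly independent. The reduced Hessians $\bar H_i$ act on the other copies and have eigenvalues in $[\frac14,\frac34]$. Thus the regularity conditions of [2, Assumption 1] hold at the solution. Each consensus constraint involves exactly one free copy. So the condensed matrix $\sum_i\bar A_i\bar H_i^{-1}\bar A_i^\top$ of [2] is block diagonal, with condition number at most $3$. The following bound is therefore not caused by an ill-conditioned coordination QP at the solution.

**Theorem 3 (Lower bound on every network).** Let $G$ have degree at most $\Delta$, and let (3) hold. If $K=0$ and $d\ge1$, or if $K\ge1$ and $d\ge2$, then
$$
T_G(\epsilon,K)\ \ge\ \rho_G(\ell)-\ell\,\lceil\log_2(K+1)\rceil-2 .
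$$
The bound holds already for the instances (4).

*Proof.* Take an $\ell$-tree of overlap at most $2$ and radius $\rho_G(\ell)$. Put $k=\lceil\log_2(K+1)\rceil$ and $r=\rho_G(\ell)-k\ell-1$. We may assume $r\ge2$.

If $K=0$, use the flow of Lemma 1.3 with one variable per link. If $K\ge1$, Lemma 1.1 provides $K+1$ vertices of depth $k\ell+1$. Their subtrees are disjoint $\ell$-trees. Use the flow of Lemma 1.2 on each, with one variable per tree vertex.

In both cases we have $K+1$ trees. Their leaves are the sources, and every root is at distance at least $r$ from every leaf. Give the trees independent uniform signs.

Only the owners of leaf links have objectives that depend on the signs. These agents are at least $r-1$ hops from the owners of the root links. Fix the random bits of an algorithm with at most $r-2$ rounds. Its outputs at the roots then depend only on the broadcast, so they take at most $2^K$ joint values. By Lemma 2, a correct output reveals all $K+1$ signs. The average success probability is therefore at most $1/2$, and $T_G(\epsilon,K)\ge r-1$ follows. ∎

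## IV. Decentralized Globalization

We now show that branching trees are the only obstruction on planar networks. The algorithm treats the network in stages. The difficulty is to bound how far a later stage can disturb an earlier one.

### A. Stability and supplies

Write $|p|=\sum_e\|p_e\|$. A feasible $y$ is *$\theta$-stable on $S\subseteq\mathcal E$* if $F(z)\ge F(y)-\theta|z-y|$ for all feasible $z$ that agree with $y$ outside $S$.

If $y$ is $\epsilon$-stable on $\mathcal E$, it satisfies (2). Indeed, let $g=\nabla_eF(y)$ and $v=\Pi_e(y_e-g)$. The projection inequality and stability give
$$\|y_e-v\|^2\le g^\top(y_e-v)\le\epsilon\|y_e-v\|.$$

**Definition 2 (Supply).** A vector $u\in[0,1]^{\mathcal E}$ is a *$\delta$-supply from $C\subseteq\mathcal E$* if
$$
\delta\sum_{e\in W}u_e\ \le\sum_{\substack{e\in W,\ e'\notin W\\ e,e'\text{ adjacent}}}u_eu_{e'}\qquad\forall\, W\subseteq\mathcal E\setminus C. \tag{5}
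$$
Its *depth* is the largest distance from $C$ of a link with $u_e>0$.

**Lemma 4 (Corrections form a supply).** Let $y$ be $\theta$-stable on $S$, and let $\delta>0$. Let $y'$ minimize $F(z)+(\theta+\delta)|z-y|$ over the feasible $z$ that agree with $y$ outside $S\cup C$. Then $y'$ is $(\theta+\delta)$-stable on $S\cup C$, and $u_e=\|y'_e-y_e\|$ is a $\delta$-supply from $C$.

*Proof.* The first claim follows from the triangle inequality. For the second, fix $W\subseteq\mathcal E\setminus C$. Write $y'-y=p+p'$, with $p$ supported on $W$ and $p'$ outside $W$. Then $p$ is supported on $S$. Stability of $y$ and minimality of $y'$ give
$$
F(y+p)\ge F(y)-\theta|p|,\qquad F(y+p')\ge F(y')+(\theta+\delta)|p|.
$$
Adding these inequalities yields
$$
\delta|p|\le F(y+p)+F(y+p')-F(y)-F(y')=-\int_0^1\!\!\int_0^1p^\top\nabla^2F(y+sp+tp')\,p'\,ds\,dt .
$$
For $e\ne e'$, the block $(e,e')$ of $\nabla^2F$ vanishes unless the links share an agent. That agent is unique, so the block has norm at most $1$. This proves (5). ∎

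### B. From supplies to trees

A supply may consist of many tiny corrections, so its support need not expand at a rate comparable to $\delta$. The next lemma nevertheless finds a tree that branches at this rate.

**Lemma 5 (Tree extraction).** There is $c_1=c_1(\Delta)$ such that, on every network of degree at most $\Delta$ and for $0<\delta\le1$, every $\delta$-supply has depth at most $2\rho_G(\lceil c_1/\delta\rceil)$.

*Proof.* Let $u$ be a $\delta$-supply from $C$ of depth $r\ge1$, and put $\ell=\lceil c_1/\delta\rceil$. A shortest path shows that $\rho_G(\ell)\ge\min\{r,\ell\}$. It therefore suffices to construct an $O(1/\delta)$-tree of overlap at most $2$ and radius $r-O(1/\delta)$. In doing so, we may assume that $r\delta$ exceeds any given constant.

*Step 1: A flow with few fractional arcs.* Apply (5) to a single link of the support at distance $r$ from $C$. It has a neighbor $e^\star$ with $u_{e^\star}\ge\delta/D$.

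Restrict $\Lambda$ and $C$ to $X=\{e:u_e\ge\delta/(2D)\}$. The discarded links contribute at most $\frac\delta2\sum_{e\in W}u_e$ to the right side of (5). Hence (5) holds on $X$ with $\delta/2$ in place of $\delta$. By the max-flow min-cut theorem, there is a signed flow with $|\phi_{\{e,e'\}}|\le u_eu_{e'}$ and net inflow $\delta u_e/2$ at each $e\in X\setminus C$.

For each arc, fix an end with the larger value of $u$ and call it the *payer*. Let $b_e$ denote net inflow, and put $\alpha=\delta/(4D)$. Call a flow on $X$ *admissible* if $|\phi_a|\le1$ for all arcs $a$ and
$$
b_e\ \ge\ \alpha^2+\alpha\sum_{a\text{ paid by }e}\sqrt{|\phi_a|}\qquad\forall\,e\in X\setminus C. \tag{6}
$$
The flow above is admissible, because each of the two terms on the right is at most $\delta u_e/4$.

An arc is *fractional* if $0<|\phi_a|<1$. From now on, let $\phi$ be an admissible flow with the fewest fractional arcs. We claim that
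$$
\text{every set }A\text{ of fractional arcs touches at least }|A|\text{ links of }X\setminus C. \tag{7}
$$
Otherwise there is a non-zero direction, supported on $A$, along which the slacks of all inequalities (6) have derivative zero. Move along it until the first arc reaches $0$ or $\pm1$. The slacks are convex on this segment, so they do not decrease. The new flow is admissible and has fewer fractional arcs, a contradiction.

*Step 2: Pieces.* Let $J$ be the graph of fractional arcs on $X$, and put $h=2\lceil3/\alpha\rceil$. Choose a maximal set $Z$ of links whose $J$-distances from each other and from $C$ exceed $2h$.

For $z\in Z$, let $B_k$ be the $J$-ball of radius $k$ around $z$, and let $\beta_k=\sum_{e\in B_k}b_e$. We claim that $\beta_h>1/2$.

Suppose not, and let $1\le k<h$. The number $\beta_k\in[0,\frac12]$ differs by an integer from the net flow on the fractional arcs leaving $B_k$. The payers of these arcs lie in $B_{k+1}\setminus B_{k-1}$. Summing over these arcs and using (6), we get
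$$
\sqrt{\beta_k}\le\Big(\sum|\phi_a|\Big)^{1/2}\le\sum\sqrt{|\phi_a|}\le\frac{\beta_{k+1}-\beta_{k-1}}\alpha .
$$
Thus $\beta_{2j+2}\ge\beta_{2j}+\alpha\sqrt{\beta_{2j}}$. Since $\beta_0\ge\alpha^2$, induction gives $\beta_{2j}\ge\alpha^2(j+1)^2/9$. Then $\beta_h>1$, which is a contradiction.

Grow a breadth-first forest in $J$ from $Z\cup C$. It spans $X$ and has depth at most $2h$. Let $C'$ be the union of its trees rooted in $C$. Every other tree contains the ball $B_h$ of its root, so its *demand* $\sum b_e$ exceeds $1/2$.

From each such tree, repeatedly cut off a lowest subtree of demand at least $1/2$. Merge any remainder with an adjacent part. Since $b_e\le D$, this partitions $X\setminus C'$ into trees of diameter at most $4h$ and demand in $[\frac12,2D]$. We call them *pieces*, and we root each piece $P$ at some link $z_P$.

*Step 3: One path per piece.* Inside each piece, forward every $b_e$ along the tree to $z_P$. The resulting flow $\phi'$ satisfies $|\phi'_a|\le3D$. Its net inflow is at least $1/2$ at each $z_P$ and zero elsewhere in $X\setminus C'$.

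Apply flow integrality to $2\phi'$. This gives a path $Q_P$ from each $z_P$ to $C'$, which we stop at its first link in $C'$. The paths use only arcs with $\phi'_a\ne0$, and together they use each arc at most $6D$ times.

A *port* is a fractional arc that touches a piece but is not a tree arc of a piece. Suppose that a set $A$ of ports touches $k$ pieces. Apply (7) to $A$ together with the tree arcs of these pieces and the forest arcs of $C'$. This gives $|A|\le k$. By Hall's theorem, we can assign each port to a piece that it touches, with at most one port per piece.

Process the ends of ports that lie in pieces one after another. From each, walk toward the root of its piece, and stop at the root or on meeting an earlier walk. These *stubs* are arc-disjoint. They cover every tree arc that has a port end below it.

Let $\Lambda_P$ consist of the tree $P$, its assigned port if there is one, and the stubs of that port. It is connected and has diameter at most $8h+1$. Each link lies in at most $D+1$ of these subgraphs.

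We charge every non-final arc $a$ of the paths by the first of the following rules that applies. Both ends of such an arc lie in pieces.

- If $|\phi_a|\ge1/2$, charge the piece of its payer. By (6), this concerns $O(h)$ arcs per piece.
- If $a$ is a tree arc of $P$ with demand at least $1/2$ below it, charge $P$. These arcs lie on at most $4D$ paths to $z_P$.
- If $a$ is a port or lies on a stub, charge the piece to which that port is assigned.

Suppose that no rule applies. Arcs outside the trees have $\phi_a=\phi'_a\neq0$ and are covered by the first or third rule. So $a$ is a tree arc, and it has no port end below it. Conservation on the subtree below $a$ makes $\phi'_a$ an integer. But $|\phi'_a|<\frac12+\frac12$, so $\phi'_a=0$, a contradiction.

Hence all non-final arcs are charged, and each piece receives $O(h)$ charges, counted with multiplicity. Apply Lemma 9 from the Appendix, starting with the piece that contains $e^\star$. It yields an $\ell_1$-tree with $\ell_1=O(h)$, overlap $\gamma=O(1)$ and radius at least $r-1-6h$.

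*Step 4: Reducing the overlap to two.* Let $X_1$ be the image of this tree and $C_1$ the image of its leaves. Put $n=4\gamma\ell_1$. Take a spanning forest of $X_1$ rooted at $C_1$, and repeatedly cut off a lowest subtree that has at least $n$ links and contains no root. This gives new, disjoint pieces with between $n$ and $Dn$ links. All remaining links are within distance $n$ of $C_1$.

Decompose the flow of Lemma 1.3 into paths. Scale them down so that exactly $1/(2\ell_1)$ ends at each link of $X_1\setminus C_1$, and nothing ends elsewhere. At most $2\gamma$ units then visit any link. After division by $2\gamma$, every new piece receives at least one unit, while at most one unit visits any link.

Flow integrality with vertex capacities gives link-disjoint paths, one from each new piece to $C_1$. Stop each at its first link outside the pieces. Charge each arc to the piece containing its first end, so that no piece receives more than $Dn$ charges.

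Apply Lemma 9 to these pieces and paths, starting with the piece that contains the old root. Each link lies on at most one path and in at most one piece. The result is thus an $O(h)$-tree of overlap at most $2$ and radius $r-O(h)$. Since $h=O(1/\delta)$, the proof is complete. ∎

### C. The algorithm

An *$(m,s,L)$-cover* is a partition of $\mathcal E$ into classes $C_1,\dots,C_m$. Each class is a union of *clusters* of diameter at most $L$ whose mutual distances exceed $s$. A cover depends only on $G$ and is fixed in advance.

---

**Algorithm 1: Staged globalization**

**Initialization:** $\delta=\epsilon/m$, $\ \tau=2\rho_G(\lceil c_1/\delta\rceil)$, an $(m,2\tau+1,L)$-cover, and any feasible $y$.

**For** $k=1,\dots,m$, in parallel for all clusters of $C_k$:

1. *Gather* at one agent the data of all agents touching a link within distance $\tau$ of the cluster.
2. *Minimize* $F(z)+k\delta|z-y|$ globally, varying only those of these links that belong to $C_1\cup\dots\cup C_k$.
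3. *Return* the minimizer to the agents and update $y$.

---

**Theorem 6 (Matching upper bound).** Let $G$ have degree at most $\Delta$, let Assumption 1 hold, and let $0<\epsilon\le1$. Given its cover, Algorithm 1 finds an $\epsilon$-KKT point in $2m(L+\tau+1)$ rounds without global communication.

If $G$ is planar and $\epsilon\le1/(400\Delta)$, then for some $c_2=c_2(\Delta)$,
$$
\rho_G\Big(\Big\lfloor\frac1{400\Delta\epsilon}\Big\rfloor\Big)-2\ \le\ T_G(\epsilon)\ \le\ c_2\,\rho_G\Big(\Big\lceil\frac{c_2}\epsilon\Big\rceil\Big)+c_2 . \tag{8}
$$

*Proof.* We show by induction that, after stage $k$, the point $y$ is $k\delta$-stable on $C_1\cup\dots\cup C_k$. This is trivial for $k=0$.

In stage $k$, consider minimizing $F(z)+k\delta|z-y|$ over all links of $C_1\cup\dots\cup C_k$. By Lemmas 4 and 5, every minimizer agrees with $y$ at distances greater than $\tau$ from $C_k$. Fixing those links therefore does not change the optimal value.

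The $\tau$-neighborhoods of different clusters share no agent, so the restricted problem separates into the problems of Step 2. The stage thus computes a minimizer of the unrestricted problem, and Lemma 4 completes the induction. The final point is $\epsilon$-stable on $\mathcal E$. Steps 1 and 3 take at most $L+\tau+1$ rounds each.

For planar graphs we use the following result [8], [9, Corollary 1.10]. There is an absolute constant $c_0$ such that, for every $s>0$, the vertices of any planar graph can be covered by three families of sets of diameter at most $c_0s$, where distinct sets of one family are more than $s$ apart.

Assign each link to one set containing its owner. This changes distances by at most one, so we obtain a $(3,2\tau+1,O(\tau+1))$-cover. This proves the upper bound in (8). The lower bound is Theorem 3. ∎

The same result of [9] holds for graphs of any fixed Euler genus. Hence so does (8), with $c_2$ depending also on the genus.

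## V. Case Studies

### A. Chains, grids and trees

**Corollary 7 (Explicit rates).** For all sufficiently small $\epsilon$, the optimal numbers of rounds are those in Table I. In the third row, $q>0$ is fixed and the constants may depend on it.

**Table I.** Optimal number of rounds.

| Network | Size | $T_G(\epsilon)$ |
|---|---|---|
| Chain | $N\ge1/\epsilon$ | $\Theta(\epsilon^{-1})$ |
| Square grid | side $\ge\epsilon^{-1}\log_2(1/\epsilon)$ | $\Theta(\epsilon^{-1}\log(1/\epsilon))$ |
| Complete binary tree, level-$j$ edges subdivided into $\lceil j^{1/q}\rceil$ links | at least $\epsilon^{-q}$ levels | $\Theta(\epsilon^{-1-q})$ |
| Worst planar network with at most $N$ agents, $\Delta\ge3$ | $N\ge2/\epsilon$ | $\Theta(\epsilon^{-1}\log(\epsilon N))$ |

*Proof.* By (8), it suffices to estimate $r=\rho_G(\ell)$.

*Upper bounds.* Let $V(r)$ be the largest number of links in a ball of radius $r$. Lemma 1.1 gives
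$$
\ell\,\big(2^{\lfloor r/\ell\rfloor}-1\big)\le2V(r).
$$
On a chain, $V(r)\le2r+1$, so $r=O(\ell)$. On a grid, $V(r)=O(r^2)$, so $r=O(\ell\log\ell)$.

In the third row, a path traverses at most two edges of each level. A path of length $r$ therefore passes $O(r^{q/(q+1)})$ branch points. Hence $\log V(r)=O(r^{q/(q+1)})$, and $r=O(\ell^{1+q})$.

In general, $V(r)\le\Delta N$, so $r=O(\ell\log(2+N/\ell))$.

*Lower bounds.* Let $\ell$ be given by (3). Suppose that $G$ contains a rooted binary tree whose edges are paths of at most $\ell$ links. The links of one branch at its root form an $\ell$-tree of overlap one. Its radius is at least the distance in $G$ from the root to the leaves, minus one.

On a chain, use a path of $\ell$ links. In the third row, use the first $\lfloor\ell^q\rfloor$ levels. In the last row, use a complete binary tree with $\lfloor\log_2(N/\ell)\rfloor-1$ levels and $\ell$ links per edge.

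On the grid, put $s=\lfloor\ell/2\rfloor$ and $k=\lfloor\log_2s\rfloor$, and start from a single node. For $0\le j<k$, join each node $(x,js)$ of level $j$ to the two nodes $(x\pm2^{k-j-1},(j+1)s)$, first horizontally and then vertically. These paths have at most $\ell$ links and form a tree. Its leaves are at distance at least $ks=\Omega(\ell\log\ell)$ from the root. ∎

**Remark 2 (Global sums).** Let $d\ge2$. By Theorem 3, the bound in the last row survives $K\le\sqrt{\epsilon N}$ bits of global communication. On chains and grids large enough to hold $K+1$ distant copies of the trees above, the proof of Theorem 3 applies to these copies with no logarithmic loss. In these cases, global sums do not improve the order of the number of rounds.

### B. Independence of the network size

**Corollary 8 (Dichotomy).** Consider a family of networks of bounded degree that exclude a fixed minor. The following are equivalent.

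1. For every $\epsilon>0$, the number $T_G(\epsilon)$ is bounded over the family.
2. For every $\ell$, the radius $\rho_G(\ell)$ is bounded over the family.

If $d\ge2$, allowing a fixed number of broadcast bits per round in 1) does not change this.

*Proof.* Theorem 3 shows that 1) implies 2). It also covers the version with broadcasts, since boundedly many rounds then give a bounded $K$.

Conversely, 2) bounds $\tau$ in Algorithm 1 for $m=3$. By [9, Theorem 1.1], graphs excluding a fixed minor have three-family covers as in the proof of Theorem 6, with a diameter bound that depends only on $s$ and the minor. The first part of Theorem 6 then gives 1). ∎

## VI. Summary & Outlook

This paper has determined the round complexity of decentralized globalization for problem (1) on every known planar network of bounded degree, up to constant factors in the rounds and in the accuracy. The only obstruction is a tree that branches at least every $\Theta(1/\epsilon)$ steps. The lower bound applies to any globalization of bi-level ALADIN that uses neighbor messages and a limited number of global sums. It persists when the KKT point is unique and the condensed QP is well conditioned there.

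Two questions remain open. First, Theorem 3 and Lemma 5 hold on all networks of bounded degree, but Algorithm 1 needs a cover with few classes. We do not know whether (8) holds without such a cover. Second, our upper bound counts only rounds. It would be useful to identify classes of objectives for which it can be attained with small messages and local NLP solvers.

## Appendix

**Lemma 9 (Grafting).** For each $P$ in a finite index set, let $\Lambda_P$ be a connected subgraph of $\Lambda$ of diameter at most $n$. Let $Q_P$ be a path that starts in $\Lambda_P$ and has at least one arc. Suppose that every non-final arc of every path is charged to some $P$ for which $\Lambda_P$ contains an end of that arc. Suppose also that no index receives more than $n$ charges, counted with multiplicity.

Then, for every index $P_0$, there is a $4n$-tree rooted at the start of $Q_{P_0}$ whose leaves are final links of the paths. It is composed of at most one copy of each $Q_P$ and at most one shortest path in each $\Lambda_P$.

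*Proof.* Cut each path, from its start, into blocks of $2n$ charged arcs and a remainder of at most $2n$ arcs. Any $k\ge1$ blocks are charged to at least $2k$ indices, of which at least $k$ differ from $P_0$. By Hall's theorem, each block can be given its own index $P\ne P_0$ to which one of its arcs is charged.

Begin with a copy of $Q_{P_0}$. For each block of a path already present, let $P$ be its index, and take a vertex of the block that lies in $\Lambda_P$. Attach there a copy of a shortest path in $\Lambda_P$ to the start of $Q_P$, followed by a copy of $Q_P$.

Each index belongs to at most one block, and $P_0$ belongs to none. So no index is used twice, and the process ends. An attachment vertex is never the final vertex of its path, so it has at least two children. An unbranched stretch lies within two consecutive blocks, within a block and a remainder, or within a connecting path and the block or remainder that follows it. Its length is therefore at most $4n$. ∎
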